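\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\HK}{\mathcal H_K}
\newcommand{\V}{\mathcal V}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Pinsker theorem for agnostic kernel regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $K$ be a kernel bounded by $1$, let $\nu$ be an input distribution, and let
$\lambda_1,\lambda_2,\dots$ be the eigenvalues of the associated integral operator. We determine,
with the exact constant, the minimax excess squared loss relative to the ball of radius $R\ge1$ in
the reproducing kernel Hilbert space, when the labels lie in $[-1,1]$ and are otherwise arbitrary.
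If the operator has infinite rank, this quantity is asymptotic to
\[
\inf_{t>0}\Big\{tR^2+\frac1n\sum_i\Big(1-\sqrt{\frac{t}{t+\lambda_i}}\Big)^2\Big\}.
\]
Nothing is assumed about the decay of the eigenvalues or the size of the eigenfunctions, and the
relative error is bounded non-asymptotically. One estimator, which knows neither $\nu$ nor $R$,
attains this value.

The answer differs from Pinsker's value for a well-specified model. It is larger by the factor
$(6-3\pi/2)^{2/3}$ for the first-order Sobolev ball, and it can be larger by a power of the
dimension for zonal kernels on high-dimensional spheres.
\end{abstract}

\section{Introduction and main results}
Regression over a ball in a reproducing kernel Hilbert space (RKHS) is a basic model in both
statistics and learning theory. Statistics usually assumes that the regression function belongs to
the ball. Under that assumption, Pinsker's theorem~\cite{Pinsker} gives the minimax risk together
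with its leading constant and identifies a spectral filter that attains it.

In agnostic learning the regression function is arbitrary, and the task is to predict almost as well
as the best element of the ball. Rates of convergence for this task have been studied extensively.
To our knowledge, the counterpart of Pinsker's theorem has not been found, even for a Sobolev ball on
an interval. We prove it here for every bounded kernel and every input distribution for which the
ball is infinite-dimensional.

\subsection{Minimax excess risk of a ball in $\HK$}
Let $K$ be a measurable positive semidefinite kernel on a measurable space $\Omega$, with a
separable RKHS $\HK$ and $K(x,x)\le1$. Write $K_x=K(x,\cdot)$. For a probability measure $\nu$ on
$\Omega$, put $\Sigma=\int K_x\otimes K_x\,d\nu(x)$. We assume $\Sigma\ne0$. The positive
eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $\Sigma$ are those of the integral operator of $K$
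on $L_2(\nu)$, and $\sum_i\lambda_i\le1$. The spectral theorem and Bessel's inequality describe
balls in $\HK$ as ellipsoids.

\begin{proposition}[see \cite{SteinwartScovel}]\label{mercer}
There are functions $\phi_i$, orthonormal in $L_2(\nu)$, such that the functions
$\sqrt{\lambda_i}\phi_i$ are orthonormal in $\HK$ and
\begin{equation}\label{bessel}
\sum_i\lambda_i\phi_i(x)^2\le K(x,x)\le1\qquad\text{for all }x\in\Omega.
\end{equation}
Every $g\in\HK$ has an expansion $g=\sum_ig_i\phi_i$ in $L_2(\nu)$ with
$\sum_ig_i^2/\lambda_i\le\|g\|_{\HK}^2$.
\end{proposition}

Let $\mathcal P(\nu)$ be the set of laws of $(X,Y)$ on $\Omega\times[-1,1]$ with $X\sim\nu$. For
$P\in\mathcal P(\nu)$, the risk of $f$ is $L(f)=\E(Y-f(X))^2$ and the regression function is
$\eta(x)=\E[Y\mid X=x]$.

\begin{definition}
The minimax excess risk of the ball of radius $R$ is
\[
\V_n(R)=\inf_{\hat f}\sup_{P\in\mathcal P(\nu)}
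\Big\{\E L(\hat f)-\inf_{\|g\|_{\HK}\le R}L(g)\Big\}.
\]
Here $\hat f$ ranges over all estimators based on $n$ independent observations from $P$. They may
depend on $K,\nu,R$, and their output need not belong to the ball.
\end{definition}

We take $R\ge1$ throughout. A smaller ball is the unit ball of the kernel $R^2K$.

Pinsker's theorem concerns Gaussian white noise of level $n^{-1/2}$ and a signal in the ellipsoid.
In our notation, its asymptotic value for the minimax risk is
\begin{equation}\label{pinsker}
\Pi_n(R)=\inf_{t>0}\Big\{tR^2+\frac1n\sum_i\big(1-\sqrt{t/\lambda_i}\big)_+^2\Big\}.
\end{equation}
Versions for regression appear in~\cite{Nussbaum,Efromovich}, and a version for inner product kernels
in large dimension appears in~\cite{Lu}. Optimal rates for kernel methods were obtained
in~\cite{Caponnetto} for polynomial spectra and in~\cite{Blanchard} under weaker regularity. Rates
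for subgaussian convex classes were characterized by local entropy in~\cite{MendelsonLocal}. All of
these results concern well-specified models.

For the agnostic problem, local Rademacher complexities~\cite{Mendelson,BBM} give
\begin{equation}\label{rademacher}
\V_n(1)\lesssim\min_{k\ge1}\Big\{\frac kn+\Big(\frac1n\sum_{i>k}\lambda_i\Big)^{1/2}\Big\};
\end{equation}
see~\cite{Bartl} for recent upper bounds on general convex classes. Hsu, Kakade and
Zhang~\cite{Hsu} analyse misspecified ridge regression in terms of both
$\sum_i\lambda_i^2/(\lambda_i+t)^2$ and the effective dimension $\sum_i\lambda_i/(\lambda_i+t)$.
Leave-one-out arguments give distribution-free bounds for improper linear
regression~\cite{Forster,MVZ}. The closest work in aim is that of Rakhlin, Sridharan and
Tsybakov~\cite{RST}. They show that the agnostic and well-specified problems have the same optimal
rate for classes with entropy $\varepsilon^{-p}$, $p<2$. None of these results identifies the leading
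constant for an infinite-dimensional ball, or decides whether the two problems share it.

\medskip\noindent{\bf Notations.} Unless a subscript says otherwise, $\|\cdot\|$ and
$\ip{\cdot}{\cdot}$ refer to $\HK$. Euclidean norms and inner products are written $|w|$ and
$w\cdot u$. A scalar added to an operator stands for a multiple of the identity, and $\preceq$ is the
semidefinite order. We write $a_+=\max\{a,0\}$, and $a\sim b$ if $a/b\to1$. The letter $C$ and the
symbol $\lesssim$ refer to universal constants.

\subsection{Main results}
Our bounds are expressed through the functions
\begin{equation}\label{key}
h(r)=1-\frac1{\sqrt{1+r}},\qquad D(t)=\sum_ih(\lambda_i/t)^2,\qquad
\Phi_n(R)=\inf_{t>0}\Big\{tR^2+\frac{D(t)}n\Big\}.
\end{equation}
Thus $\Phi_n$ is obtained from $\Pi_n$ by replacing $\lambda_i$ with $\lambda_i+t$. We will often use
\begin{equation}\label{hfacts}
2h(r)-h(r)^2=\frac r{1+r},\qquad h(r)\le\min\{1,r/2\}.
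\end{equation}

\begin{theorem}\label{main}
Let $R\ge1$, $n\ge1$ and $m=n\Phi_n(R)/R^2$.
\begin{itemize}
\item[(a)] For every $K$ and $\nu$,
\[
(1-16\,m^{-1/5})\,\Phi_n(R)\le\V_n(R)\le\Phi_n(R).
\]
The lower bound already holds for labels in $\{-1,1\}$.
\item[(b)] There is an estimator $\hat f$, depending only on $K$ and the sample, such that for all
$\nu$ and $R$ with $m\ge1$ and all $P\in\mathcal P(\nu)$,
\[
\E L(\hat f)-\inf_{\|g\|\le R}L(g)\le\Big(1+\frac{C\log(2m)}{\sqrt m}\Big)\Phi_n(R).
\]
\end{itemize}
\end{theorem}

Considering $t\ge\lambda_k$ and $t<\lambda_k$ separately gives
$n\Phi_n(R)\ge\min\{n\lambda_kR^2,\,kh(1)^2\}$ for every $k$. Hence $m\to\infty$ whenever $\Sigma$
has infinite rank.

\begin{corollary}\label{asymp}
If $\Sigma$ has infinite rank, then $\V_n(R)\sim\Phi_n(R)$ as $n\to\infty$. The estimator of
Theorem~\ref{main}(b) is asymptotically minimax, with the exact constant, for all such $\nu$ and all
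$R\ge1$ simultaneously.
\end{corollary}

The table compares the two theories. Its last two rows are computed in Appendix~\ref{poly}, and
$\mathrm B$ is the beta function.

\begin{center}
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|l|c|c|}
\hline
 & Well-specified: $\Pi_n$ & Agnostic: $\Phi_n$\\ \hline
Optimal filter & $\big(1-\sqrt{t/\lambda_i}\big)_+$ & $1-\sqrt{t/(t+\lambda_i)}$\\ \hline
Variance constant for $\lambda_i\sim Ai^{-b}$ & $\frac{b^2}{(b+1)(b+2)}$ &
$\mathrm B(1-\frac1b,\frac12+\frac1b)-\mathrm B(1-\frac1b,1+\frac1b)$\\ \hline
Value for $\min\{x,y\}$ on $[0,1]$ & $3\big(\frac{R}{6\pi n}\big)^{2/3}$ &
$3\big(\frac{(4-\pi)R}{4\pi n}\big)^{2/3}$\\ \hline
\end{tabular}
\end{center}

Part (b) rests on an oracle inequality in which the penalized risk has coefficient one and the
variance term has coefficient close to one.

\begin{theorem}\label{oracle}
Let $nt\ge100$. The estimator $\hat f_t$ defined in~\eqref{estimator}, which does not use $\nu$,
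satisfies
\[
\E L(\hat f_t)\le\min_{g\in\HK}\big\{L(g)+t\|g\|^2\big\}
+\Big(1+\frac{50}{nt}\Big)\frac{D(t)}n+\frac1n
\]
for every $\nu$ and every $P\in\mathcal P(\nu)$.
\end{theorem}

\begin{remark}
The lower bound allows the learner to know $\nu$. So even unlimited unlabelled data cannot improve
the leading constant in Corollary~\ref{asymp}.
\end{remark}

\begin{remark}
The relative errors in Theorem~\ref{main} depend on $K,\nu,R,n$ only through $m$. The theorem
therefore applies when the dimension of the data grows with $n$. In Appendix~\ref{zonal} this gives
exact asymptotics that lie polynomially above~\eqref{pinsker} and polynomially
below~\eqref{rademacher}. We have not optimized the exponent $1/5$.
\end{remark}

\noindent{\bf Overview of the proof of Theorem~\ref{main}.} Suppose that an unbiased estimate of the
$i$th coefficient $\eta_i$ of $\eta$ is multiplied by $c_i$. This lowers the risk by
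$(2c_i-c_i^2)\eta_i^2$ and adds variance at most $c_i^2/n$. A comparator penalized by $t\|g\|^2$ gains
$\eta_i^2\lambda_i/(\lambda_i+t)$ in the same direction. The choice $c_i=h(\lambda_i/t)$ makes the two
gains equal for every $\eta$. This settles the upper bound for known $\nu$ (Section~\ref{known}).

If $\nu$ is unknown, the filter has to be applied to a Gram matrix. Error terms proportional to the
effective dimension must then be avoided, because it can be far larger than $D(t)$. In
Section~\ref{unknown} we cancel them by subtracting leave-one-out leverage scores from the diagonal
before taking the inverse square root. Section~\ref{adaptive} selects $t$ by aggregation.

For the lower bound (Section~\ref{lower}) we take $\eta=\sin\xi$, where $\xi$ is a Gaussian process
that is diagonal in the basis $\{\phi_i\}$. The sine keeps $\eta$ in $[-1,1]$ and bounds the Fisher
information of each label by one. By~\eqref{bessel}, the variance of $\xi(x)$ is small at every point,
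whatever the eigenfunctions are. The Bayes risk and the squared distance from $\eta$ to the ball can
both be much larger than their difference. We therefore compare the improvements that the learner and
the comparator make over the zero predictor.

\section{Upper bounds for a known input distribution}\label{known}
Let $\eta_i=\ip{\eta}{\phi_i}_{L_2(\nu)}$ and $\theta_i=\lambda_i/(\lambda_i+t)$. We have
$L(f)=\E Y^2-2\ip f\eta_{L_2(\nu)}+\|f\|^2_{L_2(\nu)}$. Minimizing coordinatewise with the help of
Proposition~\ref{mercer} gives
\begin{equation}\label{penalized}
\min_{g\in\HK}\{L(g)+t\|g\|^2\}=\E Y^2-\sum_i\theta_i\eta_i^2 .
\end{equation}

\begin{lemma}\label{knownlemma}
$\V_n(R)\le\Phi_n(R)$.
\end{lemma}
\begin{proof}
The statistic $\hat\eta_i=\frac1n\sum_{j=1}^nY_j\phi_i(X_j)$ has mean $\eta_i$ and variance at most
$1/n$. Put $c_i=h(\lambda_i/t)$ and $\hat f=\sum_ic_i\hat\eta_i\phi_i$. The series converges pointwise
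and in $L_2(\nu)$, by~\eqref{bessel} and $c_i\le\lambda_i/(2t)$. We have
\[
\E L(\hat f)\le\E Y^2-\sum_i(2c_i-c_i^2)\eta_i^2+\frac{D(t)}n .
\]
Since $2c_i-c_i^2=\theta_i$, identity~\eqref{penalized} bounds the right side by
$L(g)+tR^2+D(t)/n$ for each $g$ with $\|g\|\le R$. Take the infimum over $t$.
\end{proof}

\section{Upper bounds for an unknown input distribution}\label{unknown}
This section proves Theorem~\ref{oracle}. Put
\[
N=n+1,\qquad \mu=nt,\qquad \varepsilon=1/\mu\le1/100,\qquad a_0=1+10\varepsilon .
\]
To predict at a point $x$, set $X_N=x$. For $i,j\le N$ and $a>0$, define
\[
v_i=K_{X_i},\qquad G_{ij}=\frac{K(X_i,X_j)}\mu,\qquad T_i=\sum_{j\ne i}v_j\otimes v_j,\qquad
s_i(a)=\ip{v_i}{(\mu+aT_i)^{-1}v_i}.
\]
Each $s_i$ is nonincreasing and convex, with values in $[0,\varepsilon]$. For a diagonal matrix
$W=\mathrm{diag}(w_i)$ with positive entries, the Schur complement and Woodbury formulas give
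\begin{align}
\big((W+G)^{-1}\big)_{ii}&=\Big(w_i+\Big\langle v_i,\Big(\mu+\sum_{j\ne i}
\frac{v_j\otimes v_j}{w_j}\Big)^{-1}v_i\Big\rangle\Big)^{-1},\label{schur}\\
y^\top(W+G)^{-1}y&=\min_{f\in\HK}\Big\{\sum_{i=1}^N\frac{(y_i-f(X_i))^2}{w_i}+\mu\|f\|^2\Big\}.
\label{variational}
\end{align}
In particular, \eqref{schur} with $W=I/a$ computes $s_i(a)$ from $G$. Let
$\Delta=\mathrm{diag}(s_i(a_0))$. The estimator is given by
\begin{equation}\label{estimator}
\Theta=(I-\Delta+G)^{-1/2},\qquad
\hat f_t(x)=-\frac{\min\{1,\Theta_{NN}^2\}}{\Theta_{NN}}\sum_{j=1}^n\Theta_{Nj}Y_j .
\end{equation}

From now on $(X_i,Y_i)_{i\le N}$ are independent with law $P$, and $\mathbf Y=(Y_i)_{i\le N}$. The first
lemma follows the leave-one-out and shrinkage argument of Forster and Warmuth~\cite{Forster}.

\begin{lemma}\label{loo}
$\E L(\hat f_t)\le\frac1N\E\,\mathbf Y^\top\Theta^2\mathbf Y+2\,\E(1-\Theta_{11})_+$.
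\end{lemma}
\begin{proof}
Let $q=-\sum_{j\le n}\Theta_{Nj}Y_j/\Theta_{NN}$ and $\alpha=\min\{1,\Theta_{NN}^2\}$. Then
$\hat f_t(X_N)=\alpha q$ and $(\Theta\mathbf Y)_N=\Theta_{NN}(Y_N-q)$. By convexity,
\[
(Y_N-\alpha q)^2\le\alpha(Y_N-q)^2+(1-\alpha)Y_N^2\le(\Theta\mathbf Y)_N^2+2(1-\Theta_{NN})_+ .
\]
The matrix $\Theta$ is equivariant under permutations of the observations. Hence the expectation of
each term on the right is unchanged if $N$ is replaced by any other index.
\end{proof}

Both terms in Lemma~\ref{loo} will be estimated with the next lemma. Its upper bound is an operator
relative of a trace inequality of Mourtada and Rosasco~\cite{MourtadaRosasco}.

\begin{lemma}\label{resolvent}
Let $A\succeq\alpha>0$ be a fixed bounded self-adjoint operator on $\HK$. Let $a>0$, and define
$\tilde a$ by $1/\tilde a=1/a+1/\alpha$. Then
\[
(A+an\Sigma)^{-1}\preceq\E(A+aT_1)^{-1}\preceq(A+\tilde an\Sigma)^{-1}.
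\]
\end{lemma}
\begin{proof}
The left inequality is Jensen's inequality for the operator convex map $A\mapsto A^{-1}$. For a fixed
$A'\succeq\alpha$ and $v=K_X$, the Sherman--Morrison formula and $\|v\|\le1$ give
\[
\E(A'+a\,v\otimes v)^{-1}\preceq A'^{-1}-\tilde aA'^{-1}\Sigma A'^{-1}\preceq(A'+\tilde a\Sigma)^{-1}.
\]
The last step uses $1-S\preceq(1+S)^{-1}$ for $S\succeq0$. Apply this to the $n$ summands of $T_1$ one
at a time, conditionally on those not yet replaced.
\end{proof}

\begin{lemma}\label{diagonal}
$2\,\E(1-\Theta_{11})_+\le(1+50\varepsilon)D(t)/n$.
\end{lemma}
\begin{proof}
Let $d\chi(u)=du/(\pi\sqrt u)$ on $(0,\infty)$, so that $z^{-1/2}=\int(u+z)^{-1}d\chi$ for $z>0$. Write
$\rho=1/(1+u)$. Then
\begin{equation}\label{integrals}
\int\rho\,d\chi=1,\qquad\int\rho^2d\chi=\frac12,\qquad
\int\frac{\rho^2r}{1+\rho r}\,d\chi=\int\Big(\frac1{1+u}-\frac1{1+u+r}\Big)d\chi=h(r).
\end{equation}
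Apply~\eqref{schur} with $w_j=1+u-s_j(a_0)\le1/\rho$. This gives
\[
\big((u+I-\Delta+G)^{-1}\big)_{11}\ge\frac1{1+u+s_1(\rho)-s_1(a_0)}
\ge\rho-\rho^2\big(s_1(\rho)-s_1(a_0)\big).
\]
Since $s_1(\rho)\ge s_1(a_0)$, integration yields
\begin{equation}\label{diagbound}
(1-\Theta_{11})_+\le\int\rho^2\big(s_1(\rho)-s_1(a_0)\big)\,d\chi .
\end{equation}
Put $r_i=\lambda_i/t$ and $\tilde\rho=1/(1+u+\varepsilon)$. Note that $\tilde\rho\ge\rho-\varepsilon$ and
$\tilde\rho\ge\rho/(1+\varepsilon)$. As $v_1$ is independent of $T_1$, the two bounds of
Lemma~\ref{resolvent} with $A=\mu$ imply
\begin{align*}
n\,\E\big(s_1(\rho)-s_1(a_0)\big)
&\le\sum_i\Big(\frac{r_i}{1+\tilde\rho r_i}-\frac{r_i}{1+a_0r_i}\Big)
=\sum_i\frac{(a_0-\tilde\rho)r_i^2}{(1+\tilde\rho r_i)(1+a_0r_i)}\\
&\le(1+\varepsilon)\sum_i\frac{(1-\rho+11\varepsilon)r_i^2}{(1+\rho r_i)(1+r_i)} .
\end{align*}
By~\eqref{integrals} and~\eqref{hfacts},
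\[
\int\frac{\rho^2(1-\rho)r^2\,d\chi}{(1+\rho r)(1+r)}=h(r)-\frac{r}{2(1+r)}=\frac{h(r)^2}2,\qquad
\int\frac{\rho^2r^2\,d\chi}{(1+\rho r)(1+r)}=\frac{r\,h(r)}{1+r}\le2h(r)^2 .
\]
So~\eqref{diagbound} gives
$2n\,\E(1-\Theta_{11})_+\le(1+\varepsilon)(1+44\varepsilon)D(t)\le(1+50\varepsilon)D(t)$.
\end{proof}

\begin{lemma}\label{quadratic}
$\frac1N\E\,\mathbf Y^\top\Theta^2\mathbf Y\le\min_{g\in\HK}\{L(g)+t\|g\|^2\}+\frac1n$.
\end{lemma}
\begin{proof}
Let $g$ be the minimizer, and put
\[
z_i=Y_i-g(X_i),\qquad\psi=\E z_1v_1,\qquad\zeta_i=z_iv_i-\psi .
\]
The optimality of $g$ gives $\psi=tg$ and $t\|g\|^2\le L(0)\le1$. Hence $\|\psi\|^2\le t$. Put also
\[
\omega_i=\frac1{1-s_i(a_0)}\le\bar\omega=\frac1{1-\varepsilon},\qquad
B=(\mu+n\bar\omega\Sigma)^{-1},\qquad\beta=\ip{v_1}{Bv_1}\in[0,\varepsilon].
\]

\emph{Step 1: a trial function.} Use~\eqref{variational} with $W=I-\Delta$ and
$f=g+B\psi+B\sum_{j\le N}\zeta_j$. We have $Y_1-f(X_1)=(1-\beta)z_1-U$, where
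$U=\sum_{j\ne1}\ip{v_1}{B\zeta_j}$. The vectors $\zeta_j$ are independent and centred, so by symmetry
\[
\frac1N\E\,\mathbf Y^\top\Theta^2\mathbf Y\le\E\,\omega_1\big((1-\beta)z_1-U\big)^2
+\frac\mu N\|g+B\psi\|^2+\mu\,\E\|B\zeta_1\|^2 .
\]
The definition of $B$ gives
\[
\E\,\omega_1U^2+\mu\,\E\|B\zeta_1\|^2\le\E\ip{B\zeta_1}{(n\bar\omega\Sigma+\mu)B\zeta_1}
=\E\beta z_1^2-\ip\psi{B\psi}.
\]
Moreover, $\frac\mu N\|g+B\psi\|^2\le\frac\mu n\|g\|^2+\mu\|B\psi\|^2\le t\|g\|^2+\ip\psi{B\psi}$.
Therefore
\begin{equation}\label{step1}
\frac1N\E\,\mathbf Y^\top\Theta^2\mathbf Y\le t\|g\|^2+\E\beta z_1^2+\E\,\omega_1(1-\beta)^2z_1^2
-2\,\E\,\omega_1(1-\beta)z_1U .
\end{equation}

\emph{Step 2: the mean weight.} For $j\ne1$, let
\[
T_{1j}=T_1-v_j\otimes v_j,\qquad\kappa_j=\ip{v_1}{(\mu+a_0T_{1j})^{-1}v_j},\qquad
\Lambda=\sum_{j\ne1}\kappa_j^2 .
\]
By the Sherman--Morrison formula,
\[
-s_1'(a_0)=\sum_{j\ne1}\ip{v_1}{(\mu+a_0T_1)^{-1}v_j}^2\ge\frac\Lambda{(1+a_0\varepsilon)^2}
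\ge0.97\Lambda .
\]
Also $-s_1'(a_0)\le s_1(a_0)/a_0\le\varepsilon$, so $\Lambda\le2\varepsilon$. Let $a_1=1+3\varepsilon$.
The convexity of $s_1$ gives
\[
\frac1{1-s_1(a_1)}-\omega_1\ge s_1(a_1)-s_1(a_0)\ge-7\varepsilon s_1'(a_0)\ge6\varepsilon\Lambda .
\]
Next,
\[
\frac1{1-s_1(a_1)}=1+\ip{v_1}{(\mu-v_1\otimes v_1+a_1T_1)^{-1}v_1}.
\]
Condition on $(X_1,Y_1)$ and apply Lemma~\ref{resolvent} with $A=\mu-v_1\otimes v_1$,
$\alpha=\mu-1$ and $a=a_1$. Here
$1/\tilde a=\frac1{1+3\varepsilon}+\frac\varepsilon{1-\varepsilon}\le1-\varepsilon$, that is,
$\tilde a\ge\bar\omega$. The conditional mean of the last display is therefore at most
$1+\ip{v_1}{(B^{-1}-v_1\otimes v_1)^{-1}v_1}=1/(1-\beta)$. Since $6(1-\beta)^2\ge5$, we obtain
\begin{equation}\label{step2}
\E\,\omega_1(1-\beta)^2z_1^2\le\E(1-\beta)z_1^2-5\varepsilon\,\E\Lambda z_1^2 .
\end{equation}

\emph{Step 3: the cross term.} Define $\omega_1^{(j)}$ like $\omega_1$, with $T_{1j}$ in place of
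$T_1$. It does not involve $(X_j,Y_j)$, so
$\E\,\omega_1^{(j)}(1-\beta)z_1\ip{v_1}{B\zeta_j}=0$. Furthermore,
\[
0\le\omega_1^{(j)}-\omega_1\le\bar\omega^2a_0\kappa_j^2\le\tfrac54\kappa_j^2,\qquad
|\ip{v_1}{B\zeta_j}|\le\varepsilon(|z_j|+\|\psi\|).
\]
Exchanging observations $1$ and $j$ leaves $\kappa_j$ unchanged, so
$\E\kappa_j^2z_j^2=\E\kappa_j^2z_1^2$. Thus
\begin{equation}\label{step3}
2\,|\E\,\omega_1(1-\beta)z_1U|\le\tfrac54\varepsilon\sum_{j\ne1}\E\,\kappa_j^2
\big(2z_1^2+z_j^2+\|\psi\|^2\big)
\le\tfrac{15}4\varepsilon\,\E\Lambda z_1^2+\tfrac52\varepsilon^2t .
\end{equation}
Insert~\eqref{step2} and~\eqref{step3} into~\eqref{step1}. The claim follows from $\E z_1^2=L(g)$ and
$\frac52\varepsilon^2t=\frac52\varepsilon/n\le1/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{oracle}]
Combine Lemmas~\ref{loo}, \ref{diagonal} and~\ref{quadratic}.
\end{proof}

\section{Proof of the adaptive upper bound}\label{adaptive}
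We use the progressive mixture rule. The constant below comes from the concavity of
$p\mapsto e^{-(y-p)^2/8}$ on $[-1,1]$ for $|y|\le1$.

\begin{proposition}[see \cite{Audibert,JRT}]\label{mixture}
Let $f_j:\Omega\to[-1,1]$ be countably many functions, with weights $\pi_j>0$ such that
$\sum_j\pi_j\le1$. There is an estimator $\bar f$ with values in $[-1,1]$, based on $k$ observations,
such that for every law on $\Omega\times[-1,1]$,
\[
\E L(\bar f)\le\inf_j\Big\{L(f_j)+\frac{8\log(1/\pi_j)}{k+1}\Big\}.
\]
\end{proposition}

Holding out a fixed fraction of the sample would change the leading constant. We therefore aggregate
repeatedly, on blocks of geometrically decreasing size.

\begin{proof}[Proof of Theorem~\ref{main}(b)]
Write $\Phi=\Phi_n(R)$, and note that $1/n\le R^2/n=\Phi/m$. By~\eqref{hfacts},
$D(t)\le1/(2t)$. Hence $\Phi\le R\sqrt{2/n}$ and $m\le\sqrt{2n}$. For $n\le3$ the zero predictor
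satisfies the claim, so let $n\ge4$.

Put $n_l=n-\lfloor n2^{-l}\rfloor$ and $F_0=0$. For $l=1,\dots,\lfloor\log_2n\rfloor$, let $F_l$ be the
estimator of Proposition~\ref{mixture}, run on observations $n_l+1,\dots,n_{l+1}$ with the following
candidates:
\begin{itemize}
\item $F_{l-1}$, with weight $1-4^{-l}$;
\item for each integer $j\ge100$, the estimator $\hat f_{j/n_l}$ trained on the first $n_l$
observations and clipped to $[-1,1]$, with weight $4^{-l}j^{-2}$.
\end{itemize}
Let $\hat f$ be the last $F_l$. The candidates at stage $l$ are independent of the block used there,
and its size $k$ satisfies $k+1\ge n2^{-l-1}$. Consequently
$\E L(F_l)\le\E L(F_{l-1})+C2^{-l}/n$, and these increments sum to at most $C/n$. Clipping does not
increase the risk. By Theorem~\ref{oracle}, for all admissible $l$ and $j$,
\begin{equation}\label{aggregated}
\E L(\hat f)-\inf_{\|g\|\le R}L(g)\le\frac{jR^2}{n_l}+\Big(1+\frac{50}j\Big)\frac{D(j/n_l)}{n_l}
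+\frac{C2^l(l+\log j)}n .
\end{equation}

Choose $t_*$ with $t_*R^2+D(t_*)/n\le\Phi+1/n$, so that $nt_*\le m+1$. Choose $l$ with
$2^{l-1}\le\sqrt m<2^l$. This $l$ is admissible, since $2^l\le2(2n)^{1/4}\le n$. Finally, let
$j=\lceil n_lt_*+100\sqrt m\rceil$. Then
\[
100\sqrt m\le j\le103m,\qquad\frac n{n_l}\le1+\frac2{\sqrt m},\qquad D(j/n_l)\le D(t_*),\qquad
\frac{jR^2}{n_l}\le t_*R^2+\frac{202\,\Phi}{\sqrt m}.
\]
The last term of~\eqref{aggregated} is at most $C\Phi\log(2m)/\sqrt m$. Substituting these estimates
proves the claim.
\end{proof}

\section{Lower bounds based on a Gaussian prior}\label{lower}
Write $\Phi=\Phi_n(R)$ and $\delta=m^{-1/5}$. A law with $\eta=0$ shows that $\V_n(R)\ge0$, so we may
assume $\delta\le1/16$. In particular $1/n\le\Phi$. Put $t_0=\delta\Phi/R^2$, so that
$1/(nt_0)=\delta^4$. Fix a finite $k$ such that
\begin{equation}\label{truncation}
\sum_{i>k}h(\lambda_i/t_0)^2\le\delta n\Phi .
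\end{equation}
For $t\ge t_0$, to be chosen later, and $i\le k$, define
\[
\theta_i=\frac{\lambda_i}{\lambda_i+t},\qquad
\tau_i=\min\Big\{\sqrt{1+\lambda_i/t}-1,\ \frac1\delta\Big\}.
\]
Let $\gamma$ be a standard Gaussian vector in $\mathbb R^k$, and set
\[
\xi(x)=\sum_{i\le k}\sqrt{\tau_i/n}\;\gamma_i\phi_i(x),\qquad\eta(x)=\sin\xi(x).
\]
Given $\gamma$, let $X\sim\nu$ and let $Y\in\{-1,1\}$ have conditional mean $\eta(X)$. Since
$\tau_i\le\lambda_i/(2t)$, inequality~\eqref{bessel} gives
\begin{equation}\label{pointwise}
\sigma^2(x):=\E\,\xi(x)^2\le\frac1{2nt}\le\delta^4\qquad\text{for all }x\in\Omega.
\end{equation}
The gain of a function $f$ is $Q(f)=1-L(f)=\int(2f\eta-f^2)\,d\nu$. Expectations in this section are
over $\gamma$ and the sample. Bounding a supremum by an average gives
\begin{equation}\label{bayes}
\V_n(R)\ge\E\sup_{\|g\|\le R}Q(g)-\sup_{\hat f}\E\,Q(\hat f).
\end{equation}

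The next proof combines a weighted van Trees argument~\cite{BMZ,GillLevit} with the solution of
Stein's equation for the sine.

\begin{lemma}\label{learner}
Every estimator satisfies
$\displaystyle\E\,Q(\hat f)\le\frac{1+\delta^4}n\sum_{i\le k}\frac{\tau_i^2}{1+\tau_i}$.
\end{lemma}
\begin{proof}
Clipping does not decrease the gain, so assume $|\hat f|\le1$. Fix $x$, and let
$u_i=\sqrt{\tau_i/n}\,\phi_i(x)$. Then $\xi(x)=u\cdot\gamma$ and $\sigma^2=\sigma^2(x)=|u|^2$. The function
\[
M(y)=\int_0^1e^{-(1-s^2)\sigma^2/2}\cos(sy)\,ds
\]
satisfies $|M|\le1$, $|M'|\le1$ and
\[
yM(y)-\sigma^2M'(y)=\int_0^1\frac d{ds}\Big(e^{-(1-s^2)\sigma^2/2}\sin(sy)\Big)ds=\sin y .
\]
Below, $M$ and its derivatives are evaluated at $\xi(x)$. For $w\in\mathbb R^k$, put
$A_w=(w\cdot\gamma)M-(w\cdot u)M'$. This is linear in $w$, and $A_u=\eta(x)$. Gaussian integration by
parts gives
\begin{equation}\label{parts}
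\E[A_wF(\gamma)]=\E[M\,w\cdot\nabla F(\gamma)]
\end{equation}
for smooth $F$ with a gradient of polynomial growth. Take $F=A_w$ and use
$\E[(w\cdot\gamma)MM']=(w\cdot u)\,\E[M'^2+MM'']$. We get
\begin{equation}\label{isometry}
\E A_w^2=|w|^2\,\E M^2+(w\cdot u)^2\,\E M'^2\le(1+\sigma^2)|w|^2 .
\end{equation}

With respect to inputs from $\nu$ and independent uniform signs, the sample has density
$p_\gamma=\prod_{j\le n}(1+Y_j\sin\xi(X_j))$. The gradient $\nabla_\gamma p_\gamma$ vanishes wherever
$p_\gamma$ does. The score $S=\nabla_\gamma\log p_\gamma$ has coordinates
\[
S_i=\sqrt{\tau_i/n}\sum_{j\le n}\phi_i(X_j)\frac{Y_j\cos\xi(X_j)}{1+Y_j\sin\xi(X_j)} .
\]
Given $\gamma$ and $X_j$, the last fraction has mean zero and second moment at most one. Hence
\[
\E[S\mid\gamma]=0,\qquad\E[(w\cdot S)^2\mid\gamma]\le\sum_i\tau_iw_i^2 .
\]
Apply~\eqref{parts} to $F=p_\gamma$ for each fixed sample, multiply by $\hat f(x)$, and integrate over
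the sample. This gives $\E[\hat f(x)A_w]=\E[\hat f(x)M\,w\cdot S]$. Therefore
\[
\E[\hat f(x)\eta(x)]=\E[\hat f(x)\,\Xi],\qquad\text{where }\ \Xi=A_{u-w}+M\,w\cdot S .
\]
The two summands of $\Xi$ are orthogonal, because $\E[S\mid\gamma]=0$. Choose $w_i=u_i/(1+\tau_i)$.
By~\eqref{isometry} and~\eqref{pointwise},
\[
\E\big[2\hat f(x)\eta(x)-\hat f(x)^2\big]\le\E\,\Xi^2\le(1+\sigma^2)|u-w|^2+\sum_i\tau_iw_i^2
\le(1+\delta^4)\sum_i\frac{\tau_iu_i^2}{1+\tau_i}.
\]
It remains to integrate in $x$, using $\int u_i^2\,d\nu=\tau_i/n$.
\end{proof}

For the comparator, let $\eta_i=\ip\eta{\phi_i}_{L_2(\nu)}$ and
\[
g_t=\sum_{i\le k}\theta_i\eta_i\phi_i,\qquad
Z_t=\|g_t\|=\Big(\frac1t\sum_{i\le k}\theta_i(1-\theta_i)\eta_i^2\Big)^{1/2}.
\]

\begin{lemma}\label{comparator}
If $\E Z_t^2\le(1-\delta)^2R^2$, then
\[
\E\sup_{\|g\|\le R}Q(g)\ge\frac{1-3\delta^2}n\sum_{i\le k}\tau_i\theta_i+t\,\E Z_t^2-\frac{4\delta}n .
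\]
\end{lemma}
\begin{proof}
Let $\Gamma=\sum_{i\le k}\theta_i\eta_i^2$. Then $Q(g_t)=\Gamma+tZ_t^2\le2\Gamma$.

The map $\gamma\mapsto\eta\in L_2(\nu)$ is $(\delta n)^{-1/2}$-Lipschitz, because $\tau_i\le1/\delta$.
Hence $\sqrt\Gamma$ is $(\delta n)^{-1/2}$-Lipschitz, and the squared Lipschitz constant of $Z_t$ is at
most $1/(4t\delta n)\le\delta^3/4$. Recall two facts about functions of $\gamma$~\cite{BLM}: the
Poincar\'e inequality $\mathrm{Var}\,F\le\E|\nabla F|^2$, and the bound
$\mathbb P(F>\E F+s)\le e^{-s^2/(2\ell^2)}$ for $\ell$-Lipschitz $F$. Since $\E Z_t\le(1-\delta)R$ and
$R\ge1$, they give
\[
\mathbb P(Z_t>R)\le e^{-2/\delta}\le\delta^4,\qquad
\E\Gamma^2\le(\E\Gamma)^2+\frac{4\,\E\Gamma}{\delta n}\le\Big(\E\Gamma+\frac2{\delta n}\Big)^2 .
\]
Use the comparator $g_t$ if $Z_t\le R$, and $0$ otherwise. By the Cauchy--Schwarz inequality,
\[
\E\sup_{\|g\|\le R}Q(g)\ge\E\,Q(g_t)-2\,\E[\Gamma\,\mathbf 1_{Z_t>R}]
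\ge(1-2\delta^2)\,\E\Gamma+t\,\E Z_t^2-\frac{4\delta}n .
\]
Finally, Gaussian integration by parts gives
$\E[\gamma_i\eta_i]=\sqrt{\tau_i/n}\int\phi_i^2e^{-\sigma^2/2}\,d\nu$. By~\eqref{pointwise},
$\E\eta_i^2\ge(\E[\gamma_i\eta_i])^2\ge(1-\delta^4)\tau_i/n$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(a)]
The upper bound is Lemma~\ref{knownlemma}. For the lower bound, note that $Z_t^2\le1/(4t)$. So
$t\mapsto\E Z_t^2$ is continuous, by dominated convergence, and tends to zero at infinity. Let $t$ be
the smallest number in $[t_0,\infty)$ with $\E Z_t^2\le(1-\delta)^2R^2$. Either equality holds, or
$t=t_0$ and $tR^2=\delta\Phi$. In both cases
\begin{equation}\label{normterm}
t\,\E Z_t^2\ge(1-2\delta)tR^2-\delta\Phi .
\end{equation}

Let $c_i=h(\lambda_i/t)$ and $\tilde c_i=\tau_i/(1+\tau_i)=\min\{c_i,1/(1+\delta)\}$. Then
\[
\tilde c_i\ge(1-\delta)c_i,\qquad\theta_i\ge2\tilde c_i-\tilde c_i^2,\qquad
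\tau_i(1-\tilde c_i)=\tilde c_i,\qquad\tau_i\le(1+1/\delta)\tilde c_i .
\]
It follows that
\[
(1-3\delta^2)\tau_i\theta_i-(1+\delta^4)\tau_i\tilde c_i
\ge\tau_i\tilde c_i(1-\tilde c_i)-7\delta^2\tau_i\tilde c_i
\ge(1-8\delta)\tilde c_i^2\ge(1-10\delta)c_i^2 .
\]
Since $t\ge t_0$, condition~\eqref{truncation} gives $\sum_{i\le k}c_i^2\ge D(t)-\delta n\Phi$.
Substitute Lemmas~\ref{learner} and~\ref{comparator} into~\eqref{bayes}, and use~\eqref{normterm} and
$1/n\le\Phi$. We obtain
\[
\V_n(R)\ge(1-10\delta)\Big(tR^2+\frac{D(t)}n\Big)-6\delta\Phi\ge(1-16\delta)\Phi .\qedhere
\]
\end{proof}

\appendix
\section{Application I: polynomial spectra and Sobolev balls}\label{poly}

\begin{theorem}
Let $\lambda_i\sim Ai^{-b}$ with $A>0$ and $b>1$, and let $R\ge1$ be fixed. Then
\begin{equation}\label{polyvalue}
\V_n(R)\sim(b+1)(AR^2)^{\frac1{b+1}}\Big(\frac{I_b}{bn}\Big)^{\frac b{b+1}},\qquad
I_b=\mathrm B\big(1-\tfrac1b,\tfrac12+\tfrac1b\big)-\mathrm B\big(1-\tfrac1b,1+\tfrac1b\big).
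\end{equation}
The value $\Pi_n(R)$ obeys the same formula with $I_b$ replaced by
$J_b=\frac{b^2}{(b+1)(b+2)}$, and $J_b<I_b$.
\end{theorem}
\begin{proof}
The function $h$ is bounded and increasing. Comparing the sum with an integral gives
$D(t)\sim(A/t)^{1/b}\int_0^\infty h(u^{-b})^2du$ as $t\to0$. Substitute $r=u^{-b}$ and integrate by
parts:
\[
\int_0^\infty h(u^{-b})^2du=\int_0^\infty r^{-1/b}\big((1+r)^{-3/2}-(1+r)^{-2}\big)dr=I_b .
\]
Since $\Phi_n(R)\to0$, near-minimizers in~\eqref{key} tend to zero. Hence $\Phi_n(R)$ is asymptotic to
the minimum over $t$ of $tR^2+I_b(A/t)^{1/b}/n$, which is the right side of~\eqref{polyvalue}. Now apply
Corollary~\ref{asymp}.

For~\eqref{pinsker} the corresponding integral is $\int_0^1(1-u^{b/2})^2du=J_b$. It is smaller than
$I_b$ because $(1-r^{-1/2})_+<h(r)$ for all $r>0$.
\end{proof}

If $\eta$ is known to lie in the ball, the estimator of Lemma~\ref{knownlemma} with Pinsker's filter has
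squared bias at most $tR^2$. So $\Pi_n(R)$ bounds the well-specified minimax risk in our sampling model
too. Misspecification therefore costs a factor of at least $(I_b/J_b)^{b/(b+1)}>1$ in the limit.

For example, let $K(x,y)=\min\{x,y\}$ and let $\nu$ be uniform on $[0,1]$. The ball consists of the
functions with $g(0)=0$ and $\int_0^1g'^2\le R^2$. Here $\lambda_i=\pi^{-2}(i-\frac12)^{-2}$,
$I_2=2-\pi/2$ and $J_2=1/3$. Hence
\[
\V_n(R)\sim3\Big(\frac{(4-\pi)R}{4\pi n}\Big)^{2/3},\qquad
\frac{\V_n(R)}{\Pi_n(R)}\to\Big(6-\frac{3\pi}2\Big)^{2/3}\approx1.18 .
\]

\begin{remark}
In this example Pinsker's estimator does not even attain the agnostic rate. Its filter vanishes at an
index $k$ with $\lambda_k$ of order $n^{-2/3}$. The regression function $\eta=\phi_k/\sqrt2$ is bounded
by $1$, and the estimator is orthogonal to it. The comparator $R\sqrt{\lambda_k}\phi_k$ then shows that
the excess risk is at least $R\sqrt{2\lambda_k}-R^2\lambda_k$, which has order $n^{-1/3}$.
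\end{remark}

\section{Application II: zonal kernels in high dimension}\label{zonal}
Let $\nu$ be uniform on the unit sphere of $\mathbb R^d$, and let
$K(x,y)=\sum_{l\ge0}a_lP_{l,d}(x\cdot y)$. Here $P_{l,d}$ are the Gegenbauer polynomials normalized by
$P_{l,d}(1)=1$, and the coefficients $a_l=a_l(d)\ge0$ satisfy $\sum_la_l\le1$. The eigenvalues are
$a_l/N_l$, with multiplicities $N_l$ equal to the dimensions of the spaces of spherical harmonics. The
sequence $N_l$ is nondecreasing, and $N_l\sim d^l/l!$ for fixed $l$ as $d\to\infty$.

\begin{theorem}
Fix $R\ge1$, an integer $p\ge0$ and $u\in(\frac12,2)$. Let $d\to\infty$ with $n$ of order $d^{2p+u}$,
and suppose that $a_{p+1}(d)\to\alpha>0$. Then
\[
\V_n(R)\sim\Psi:=3\Big(\frac{R^4\alpha^2\,(p+1)!}{16\,n\,d^{p+1}}\Big)^{1/3}.
\]
\end{theorem}
\begin{proof}
The minimum over $t$ of $tR^2+a_{p+1}^2/(4nN_{p+1}t^2)$ is asymptotic to $\Psi$, which has order
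$d^{-p-(1+u)/3}$. By~\eqref{hfacts},
\[
N_{p+1}\,h\Big(\frac{a_{p+1}}{N_{p+1}t}\Big)^2\le D(t)\le\sum_{l\le p}N_l
+\frac1{4t^2}\Big(\frac{a_{p+1}^2}{N_{p+1}}+\frac1{N_{p+2}}\Big).
\]
Since $u>\frac12$, we have $d^p/n=o(\Psi)$. The right inequality then gives
$\Phi_n(R)\le(1+o(1))\Psi$.

A near-minimizer $t$ therefore satisfies $D(t)\le2n\Psi$, and this is $o(N_{p+1})$ because $u<2$. So the
argument of $h$ in the left inequality tends to zero. As $h(r)\sim r/2$ for $r\to0$, we get
$\Phi_n(R)\ge(1-o(1))\Psi$. Finally, $n\Psi\to\infty$, so Theorem~\ref{main}(a) applies with
$m\to\infty$.
\end{proof}

In this regime, the choice $t=1/N_{p+1}$ shows that $\Pi_n(R)=O(d^{-p-\min\{u,1\}})$. The right side
of~\eqref{rademacher} has order $d^{-p-u/2}$, since removing $O(\sqrt n)$ eigenvalues leaves almost all
the mass of degree $p+1$. For $u\in(\frac12,2)$ we have
\[
\frac u2<\frac{1+u}3<\min\{u,1\}.
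\]
Thus the minimax excess risk is separated from both quantities by powers of $d$.

\end{document}
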